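# Sharp Limits of Neural Collapse and Minority Collapse in Contrastive Learning with Dependent Positive Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much dependence between the two samples of a positive pair the collapse phenomena of Contrastive Learning (CL) can tolerate. Nguyen, Aeron, Brown and Ishwar (2026) state that, for strictly convex increasing losses, optimal representations collapse to their class means without any conditional independence assumption. We give counterexamples for every smooth loss in this family and every choice of class proportions. We then find the exact condition: given one spare dimension, collapse is optimal if and only if the positive-pair correlation in each class is at most an explicit threshold. For a majority class of probability $\lambda_1$, this threshold has order $1-\lambda_1$.

Minority Collapse (MC) is much more robust. Under extreme imbalance it survives a constant amount of correlation in every representation dimension. It nevertheless has a limit. For every smooth loss we construct a family of distributions in which MC occurs below an explicit correlation $\rho_c<1$ and fails above it, however extreme the imbalance becomes. For InfoNCE in unrestricted dimension, this family is extremal among majority classes with a transitive symmetry.

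## 1 Introduction

CL learns a representation from positive pairs, which should be close, and negative pairs, which should be far apart. With labels, a positive pair can be formed from two independent samples of one class. Without labels, it usually consists of two augmentations of one sample, and these remain dependent given the class.

Two predictions describe the optimal geometry. In *intra-class variance collapse*, each class is mapped to one vector. For balanced classes these vectors form an Equiangular Tight Frame (ETF), which is called Neural Collapse. In *minority collapse*, all the rare classes share one vector. We ask how far each prediction extends to dependent positive pairs.

### 1.1 Limitations of related work and contributions

**Conditionally independent pairs.** In the latent class model of Arora et al. (2019), variance collapse and the balanced ETF geometry were established by Awasthi et al. (2022); see also Graf et al. (2021). Jiang et al. (2024) treat general convex losses. Their result assumes conditional independence when negatives may share the anchor's class, an event called a collision.

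**Arbitrary pairs.** Nguyen et al. (2026) characterize the best collapsed representation by a convex program. They identify it with the global optimum for arbitrary positive pairs, and their Remark 2 presents this as an answer to the question left open by Jiang et al. The identification has a gap. Their lower bound depends on class means of norm *at most* one, but they minimize it only over means of norm *exactly* one. With collisions, shorter means can do better. We do not dispute their description of the convex program itself.

**Thresholds for variance collapse.** When the positive equals the anchor, the softmax loss is minimized by a simplex on all samples (Lu and Steinerberger, 2022). Chen et al. (2022) prevent class collapse by mixing losses. The closest result to our Theorem 1 is Theorem 2 of Lee et al. (2025), an exact threshold for a mixture of supervised and self-supervised full-batch softmax losses. It concerns balanced classes and one symmetric sampling scheme.

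**Minority collapse.** MC was identified by Fang et al. (2021). Thresholds are known for cross-entropy (Hong and Ling, 2024) and for the class-mean program of CL (Nguyen et al., 2026). Recent analyses of imbalanced classes (Vock et al., 2026; Jeong et al., 2026) define positives through labels. Liu et al. (2022) found self-supervised learning comparatively robust to imbalance. We know of no earlier MC threshold in terms of the dependence within positive pairs.

Our contributions are as follows.

1. We give a **necessary and sufficient condition for variance collapse**, for any class proportions, positive-pair distribution and number of negatives (Theorem 1).
2. The condition can always be violated, so **the question of Jiang et al. has a negative answer**. The dimension needed for optimality is not bounded by any function of the number of classes (Corollary 1), and the tolerated correlation vanishes with the imbalance (Corollary 2).
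3. We prove that **MC survives a constant correlation in every dimension** (Theorem 2), including the regime where variance collapse fails.
4. We locate a **sharp transition at which MC disappears**, and compute the geometry beyond it (Theorems 3 and 4).

The convex relaxation to Gram matrices and the perturbation along an unused direction are standard; Behnia and Thrampoulidis (2024) use both for CL. Measuring augmentations by the spectrum of the positive-pair operator follows HaoChen et al. (2021).

Section 2 sets up the problem and Section 3 gives our lower bound. Sections 4 and 5 treat the two kinds of collapse. Section 6 gives numerical examples and Section 7 lists open problems. Proofs are in Appendix A.

**Notation:** $\mathbf 1$ is the all-ones vector, $e_t$ is a standard basis vector, and $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices. Statements about the values of a representation hold almost surely.

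## 2 Problem setup and notation

We use the unsupervised model of Nguyen et al. (2026), adding only smoothness of the loss.

**A1: Classes.** The data space is partitioned into classes $\mathcal X_1,\dots,\mathcal X_C$, $C\ge2$, with probabilities $\lambda_i>0$ and conditional distributions $s(\cdot|i)$.

**A2: Samples.** A label $y\sim\lambda$ is drawn, and then $(x,x^+)\sim q(\cdot,\cdot|y)$, where both marginals equal $s(\cdot|y)$. Independently, $k\ge1$ negatives $x_t^-$, with labels $y_t^-$, are drawn iid from $\sum_i\lambda_is(\cdot|i)$.

**A3: Loss.** The function $\psi:\mathbb R^k\to\mathbb R$ is $C^2$, strictly convex, and strictly increasing in each argument. Hence $\partial_t\psi>0$ everywhere. The InfoNCE loss is $\psi(T)=\log(1+\frac1k\sum_te^{T_t})$.

**A4: Unconstrained features.** A representation is any measurable $f:\mathcal X\to\mathbb R^d$ with $\|f\|\le1$. Its class means are $\mu_i=\mathbb E[f(x)|y=i]$, and its risk is
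$$L(f)=\mathbb E\,\psi(T),\qquad T_t=f(x)^\top\big(f(x_t^-)-f(x^+)\big).$$

**Definition 1 (Positive-pair correlation).** For class $i$, let
$$\rho_i=\sup_g\ \mathbb E[g(x)g(x^+)\mid y=i]\in[0,1],$$
where $g$ ranges over bounded functions with mean zero and variance at most one under $s(\cdot|i)$.

Conditional independence gives $\rho_i=0$. For two iid augmentations of a common sample, $\rho_i$ is the classical maximal correlation. Applying the definition to each coordinate of $f$ gives
$$c_i:=\mathbb E\big[(f(x)-\mu_i)^\top(f(x^+)-\mu_i)\mid y=i\big]\le\rho_i(1-\|\mu_i\|^2).\tag{1}$$

If the classes collapse to unit vectors with Gram matrix $A$, the risk is
$$S(A)=\mathbb E\,\psi(A_{yy_1^-}-1,\dots,A_{yy_k^-}-1).$$
Nguyen et al. (Lemmas 3 and 4, Corollary 5) show that $S$ has a unique minimizer $A^*$ among positive semidefinite (PSD) matrices with unit diagonal, and that $\operatorname{rank}A^*\le C-1$. For balanced classes, its off-diagonal entries are $-1/(C-1)$.

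## 3 Tight lower bound for CL risk with dependent pairs

On a finite space, whose points we take to have positive probability, the risk is a convex function of the Gram matrix $G$ of all the representations.

**Lemma 1.** *On a finite space, the risk has a unique minimizer $G^\circ$ over $\{G\succeq0:\ G_{aa}\le1\text{ for all }a\}$. If a class is a single point $a$, then $G^\circ_{aa}=1$. Let $T^\circ$ be the argument of $\psi$ under $G^\circ$. Define symmetric matrices $N,P$ by requiring, for all symmetric $H$,*
$$\langle N,H\rangle=\mathbb E\sum_t\partial_t\psi(T^\circ)H_{xx_t^-},\qquad \langle P,H\rangle=\mathbb E\sum_t\partial_t\psi(T^\circ)H_{xx^+}.$$
*Then there is a nonnegative diagonal matrix $D$ such that*
$$\Omega:=N-P+D\succeq0,\qquad \Omega G^\circ=0,\qquad D_{aa}(1-G^\circ_{aa})=0.\tag{2}$$

**Proof.** See Appendix A.1. ∎

Now let $\mathcal X$ be arbitrary. Choose a set $I$ of classes, contract each class $i\in I$ to a point, also called $i$, and suppose the resulting space is finite. Take $G^\circ,N,P,D,\Omega$ from Lemma 1 for this space, and let $L^\circ$ be its minimum risk.

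**Lemma 2.** *For $i\in I$, put $\rho_i^*=D_{ii}/P_{ii}$. Every representation of the original space satisfies*
$$L(f)\ge L^\circ+\sum_{i\in I}P_{ii}(\rho_i^*-\rho_i)(1-\|\mu_i\|^2).\tag{3}$$

*(a) If $\rho_i\le\rho_i^*$ for all $i\in I$ and $d\ge\operatorname{rank}G^\circ$, the minimizers of $L$ are exactly the maps that are constant on each class in $I$ and have Gram matrix $G^\circ$.*

*(b) If $\rho_i>\rho_i^*$ for some $i\in I$ and $d>\operatorname{rank}G^\circ$, then $\inf L<L^\circ$.*

**Proof.** See Appendix A.2. ∎

## 4 Characterizing when variance collapse is optimal

Let $T_t^*=A^*_{yy_t^-}-1$, and define
$$\Gamma_{ij}=\mathbb E\sum_t\partial_t\psi(T^*)\,1(y=i,\ y_t^-=j),\qquad\Gamma_i=\sum_j\Gamma_{ij}.$$

**Theorem 1 (Exact condition for variance collapse).** *The numbers*
$$\rho_i^*=1-\frac1{2\Gamma_i}\sum_j(\Gamma_{ij}+\Gamma_{ji})A^*_{ij}\tag{4}$$
*are positive and depend only on $\psi$ and $\lambda$.*

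*(a) If $\rho_i\le\rho_i^*$ for all $i$ and $d\ge\operatorname{rank}A^*$, the minimizers of $L$ are exactly the collapsed representations with Gram matrix $A^*$.*

*(b) If $\rho_i>\rho_i^*$ for some $i$ and $d>\operatorname{rank}A^*$, no collapsed representation is optimal. The dimension condition holds whenever $d\ge C$.*

**Proof.** Contract every class. Lemma 1 gives $G^\circ=A^*$, $N=(\Gamma+\Gamma^\top)/2$ and $P=\operatorname{diag}(\Gamma_i)$. The equation $(\Omega A^*)_{ii}=0$ shows that $D_{ii}/P_{ii}$ equals (4). Since $\Omega_{ii}\ge0$,
$$D_{ii}\ge\Gamma_i-\Gamma_{ii}>0.\tag{5}$$
Every collapsed representation has risk at least $L^\circ=S(A^*)$, so Lemma 2 gives both claims. ∎

**Corollary 1.** *For every $\psi$ and $\lambda$, we have $\min_i\rho_i^*<1$. Moreover, for every $n\ge2$ there is a model with $n$ points per class, in which every within-class positive pair has positive probability, such that:*

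- *no collapsed representation is optimal when $d\ge C$;*
- *the minimum risk in any dimension $d<n-1$ exceeds that in dimension $nC$.*

**Proof.** See Appendix A.3. ∎

**Corollary 2.** *Let $R$ be the ratio of the largest to the smallest partial derivative of $\psi$ on $[-2,0]^k$. Then*
$$(1-\lambda_i)/R\le\rho_i^*\le2R(1-\lambda_i).$$
*For InfoNCE and $d\ge2$, the configuration of unit vectors $\mu_2=\dots=\mu_C=-\mu_1$ can be optimal only if $\rho_1\le4e^{-2}(1-\lambda_1)/\lambda_1$.*

**Proof.** See Appendix A.3. ∎

**Remark 1.** Nguyen et al. predict this antipodal configuration for $\lambda_1\ge0.9292$. For $d\ge2$, a correlation $\rho_1\ge0.042$ makes it suboptimal throughout that range, for every $k$.

## 5 Minority collapse

Write $\varepsilon=1-\lambda_1$. We say that $f$ exhibits MC if it maps all samples outside class 1 to one unit vector. By Corollary 2, for fixed $\rho_1>0$ and $d\ge C$, variance collapse fails as $\varepsilon\to0$. MC therefore cannot be inferred from $A^*$. It holds nonetheless.

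**Theorem 2 (MC survives constant correlation).** *There are $\rho_0,\varepsilon_0>0$, depending only on $\psi$, such that every minimizer of $L$ exhibits MC whenever $\rho_1\le\rho_0$ and $\varepsilon\le\varepsilon_0$. This holds for every $d\ge1$, every $C$, and arbitrary proportions and positive-pair distributions of the minority classes.*

**Proof.** The problem is not convex for fixed $d$, so we use a direct comparison. We move all minority samples to one random unit vector and shift the majority slightly away from it. A weakly correlated majority can be shifted almost for free, and the gain from the shift exceeds the cost of merging the minority. Appendix A.4 gives the details. ∎

To find where this mechanism stops, define
$$h(s)=\sum_t\partial_t\psi(-s\mathbf 1),\qquad K(s)=\sum_t\partial_t\psi(-\mathbf 1+se_t),\qquad Q(\rho)=\frac{(h(\rho)+h(1))^2}{4\rho\,h(\rho)}.$$
By strict convexity, $h$ is strictly decreasing and $K$ is strictly increasing. The function $a\mapsto(a+h(1))^2/a$ increases for $a\ge h(1)$. Hence $Q$ decreases strictly on $(0,1]$, from $\infty$ to $h(1)=K(0)$. There is therefore a unique $\rho_c\in(0,1)$ with
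$$Q(\rho_c)=K(1).\tag{6}$$

In the rest of this section, **$\mathcal X$ is finite, $d\ge|\mathcal X|$, and $C\ge3$**. We let $\varepsilon\to0$ with the distributions $q$ and the ratios $\pi_i=\lambda_i/\varepsilon$, $i\ge2$, fixed.

The *$\rho$-correlated $n$-cube* is the class $\{\pm1\}^n$ in which the coordinate pairs $(x_j,x_j^+)$ are iid, with uniform marginals and $\mathbb E x_jx_j^+=\rho$. It arises when each view independently flips each bit of a uniform reference with probability $(1-\sqrt\rho)/2$. The parity functions diagonalize its positive-pair operator, with eigenvalues $1,\rho,\dots,\rho^n$. Its positive-pair correlation is thus $\rho$.

**Theorem 3 (Sharp transition).** *Let class 1 be the $\rho$-correlated $n$-cube, with $\rho\in(0,1)\setminus\{\rho_c\}$, and let $\rho_i<1$ for $i\ge2$. For every sufficiently large $n$ and then every sufficiently small $\varepsilon$, each minimizer maps the majority samples to unit vectors with mean $\|\mu_1\|=O(\varepsilon)$. Moreover:*

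*(a) If $\rho<\rho_c$, it exhibits MC.*

*(b) If $\rho>\rho_c$, it maps the minority classes to pairwise distinct unit vectors. Whatever their relative proportions,*
$$\lim_{n\to\infty}\lim_{\varepsilon\to0}\mu_i^\top\mu_j=K^{-1}(Q(\rho))\in(0,1)\qquad(i\ne j,\ \ i,j\ge2).$$

**Proof.** See Appendices A.5 and A.6. ∎

In part (a), the minority classes merge exactly while the variance of the majority tends to its largest possible value. Part (b) shows that no threshold on $\lambda_1$ alone can guarantee MC, for any loss satisfying A3. In particular, $\rho_0\le\rho_c$ in Theorem 2.

Call class 1 *homogeneous* if a transitive group of permutations of $\mathcal X_1$ preserves $q(\cdot,\cdot|1)$. Examples include the cube and any step of a random walk on a finite group. For InfoNCE, the cube is the worst homogeneous case.

**Theorem 4 (Optimality of $\rho_c$).** *For InfoNCE with any $k\ge1$, suppose that class 1 is homogeneous and $\rho_1<\rho_c$. Then every minimizer exhibits MC for all sufficiently small $\varepsilon$, whatever the minority distributions. The constant $\rho_c$ cannot be increased.*

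**Proof.** See Appendix A.7. The last assertion follows from Theorem 3(b). ∎

## 6 Numerical examples

The failure of variance collapse can be checked by hand. Take InfoNCE with $k=1$, two balanced classes of two equally likely points each, and $x^+=x$. The ETF has risk
$$\tfrac12\big[\log2+\log(1+e^{-2})\big]\approx0.410.$$
Placing the four points at the vertices of a square gives
$$\tfrac14\big[\log2+2\log(1+e^{-1})+\log(1+e^{-2})\big]\approx0.362.$$

For balanced classes, (4) becomes $\rho^*=\frac C{C-1}(1-\Gamma_{11}/\Gamma_1)$. For InfoNCE this tends to $C/(C-1+e^{C/(C-1)})$ as $k\to\infty$. That value agrees with the large-sample limit of the threshold of Lee et al. (2025) at unit temperature.

For InfoNCE we also have
$$h(s)=\frac1{1+e^s},\qquad K(1)=\frac1{1+\frac1k+(1-\frac1k)e^{-1}}\in\Big[\frac12,\frac e{1+e}\Big).\tag{7}$$
Evaluating (4) and (6) gives the following values.

| InfoNCE threshold | $k=1$ | $k\to\infty$ |
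|---|---|---|
| Balanced ETF, $C=2$ | 0.385 | 0.238 |
| Balanced ETF, $C=3$ | 0.633 | 0.463 |
| Balanced ETF, $C=10$ | 0.908 | 0.831 |
| Minority collapse, $\rho_c$ | 0.551 | 0.384 |

## 7 Summary and open problems

The two kinds of collapse have different limits. Variance collapse of a dominant class tolerates a correlation of order $1-\lambda_1$. MC tolerates a constant correlation, but for every smooth loss that constant is less than one.

Three questions remain open.

(a) Theorem 1(b) uses a spare dimension. What is the threshold when $d=\operatorname{rank}A^*$?

(b) Theorem 2 does not identify the best $\rho_0$, and Theorem 4 assumes homogeneity and unrestricted dimension. What is the best constant without these assumptions?

(c) How do the thresholds change under hard-negative sampling?

## Appendix A: Proofs and supporting results

### A.1 Proof of Lemma 1

A minimizer exists by compactness. The gradient of the risk at $G^\circ$ is $N-P$, and half the identity matrix is strictly feasible. Thus the Karush–Kuhn–Tucker conditions hold, and they are (2).

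Let $G,G'$ be minimizers. By strict convexity they give the same $T$ almost surely, so $H=G-G'$ satisfies $H_{xx_1^-}=H_{xx^+}$. The negative is independent of $(x,x^+)$ and takes every value. Each row of $H$ is therefore constant, and symmetry gives
$$G-G'=c\,\mathbf 1\mathbf 1^\top.\tag{8}$$

Suppose $c>0$. The diagonal entries of $G'$ are then at most $1-c$, so adding $c$ to all its within-class entries preserves feasibility. This leaves $T_t$ unchanged when $y_t^-=y$ and lowers it otherwise, contradicting optimality. Exchanging $G$ and $G'$ excludes $c<0$.

If a class is a single point $a$ and $G^\circ_{aa}<1$, raising that entry lowers the risk for the same reason. ∎

### A.2 Proof of Lemma 2

Let $\bar G$ be the Gram matrix of the means $\mu_i$, $i\in I$, and of the vectors $f(a)$ at the uncontracted points.

Condition on the images of all samples in the contracted space. This determines $T^\circ$ and leaves the anchor independent of the negatives. The conditional means of $f(x)^\top f(x_t^-)$ and $f(x)^\top f(x^+)$ are $\bar G_{xx_t^-}$ and $\bar G_{xx^+}+c_y1(y\in I)$. By (2),
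$$\begin{aligned}\mathbb E\,\nabla\psi(T^\circ)^\top(T-T^\circ)&=\langle N-P,\bar G-G^\circ\rangle-\sum_{i\in I}P_{ii}c_i\\&=\langle\Omega,\bar G\rangle+\sum_aD_{aa}(1-\bar G_{aa})-\sum_{i\in I}P_{ii}c_i.\end{aligned}\tag{9}$$
By convexity, $L(f)-L^\circ$ is at least (9). Since $\langle\Omega,\bar G\rangle\ge0$, inequality (1) gives (3).

**(a)** By (3), the minimum is $L^\circ$. At a minimizer, strict convexity forces $T=T^\circ$. On the event $y=y_1^-=i\in I$, this says $f(x)^\top f(x_1^-)=f(x)^\top f(x^+)$.

Let $\Sigma_i$ be the covariance of $f$ in class $i$. Taking the variance over $x_1^-$ and averaging gives
$$0=\mathbb E[f(x)^\top\Sigma_if(x)\mid y=i]\ge\operatorname{tr}\Sigma_i^2.$$
So $f$ is constant on each class in $I$, and Lemma 1 gives $\bar G=G^\circ$.

**(b)** Choose a bounded $g$ on class $i$ with mean zero, variance one, and $r:=\mathbb E[g(x)g(x^+)|y=i]>\rho_i^*$. Realize $G^\circ$ in $\mathbb R^d$, with unit vector $z_i$ for class $i$. Let $e$ be a unit vector orthogonal to the whole realization. For small $\delta>0$, change the representation on class $i$ to
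$$f(x)=\sqrt{1-\delta g(x)^2}\,z_i+\sqrt\delta\,g(x)\,e.$$

Every inner product changes by $O(\delta)$, so $L(f)-L^\circ$ equals (9) up to $O(\delta^2)$. Also
$$1-\|\mu_i\|^2=\delta+O(\delta^2),\qquad c_i=\delta r+O(\delta^2).$$
Finally, $\bar G=G^\circ+EG^\circ+G^\circ E+EG^\circ E$ for a diagonal matrix $E=O(\delta)$. Since $\Omega G^\circ=0$, we get $\langle\Omega,\bar G\rangle=O(\delta^2)$. Therefore
$$L(f)-L^\circ=\delta P_{ii}(\rho_i^*-r)+O(\delta^2)<0$$
for small $\delta$. ∎

### A.3 Proofs of Corollaries 1 and 2

**Corollary 1.** Because collisions occur, $T^*\ne-\mathbf 1$ with positive probability. By (4) and strict convexity,
$$\sum_i\Gamma_i(1-\rho_i^*)=\mathbb E\,\nabla\psi(T^*)^\top(T^*+\mathbf 1)>S(A^*)-\psi(-\mathbf 1).$$
The right side is nonnegative by Jensen's inequality, since $\mathbb ET_t^*=\lambda^\top A^*\lambda-1\ge-1$. Hence some $\rho_i^*$ is less than one.

Choose $\rho\in(\min_i\rho_i^*,1)$ and make each class uniform on $n$ points. Let $x^+=x$ with probability $\rho$, and otherwise draw $x^+$ afresh from the class. Then every $\rho_i$ equals $\rho$, so Theorem 1(b) applies.

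The optimal Gram matrix of all $nC$ points is unique, hence invariant under permutations within classes. Its diagonal blocks thus have the form $\alpha\,\mathrm{Id}+\beta\mathbf 1\mathbf 1^\top$. Some class does not collapse, and its block has $\alpha>0$. The rank is therefore at least $n-1$. ∎

**Corollary 2.** Let $g_-$ and $g_+$ be the extreme partial derivatives on $[-2,0]^k$. Then $kg_-\lambda_i\lambda_j\le\Gamma_{ij}\le kg_+\lambda_i\lambda_j$. Equations (4) and (5) give
$$\sum_{j\ne i}\Gamma_{ij}\le\Gamma_i\rho_i^*\le\sum_{j\ne i}\Big(\Gamma_{ij}+\frac{\Gamma_{ij}+\Gamma_{ji}}2\Big),\tag{10}$$
which proves the first claim.

If the antipodal configuration is optimal, its Gram matrix is $A^*$ and has rank one. Theorem 1(b) then forces $\rho_1\le\rho_1^*$. For InfoNCE at this configuration, $\Gamma_{11}\ge\lambda_1^2/2$ and $\Gamma_{1j},\Gamma_{j1}\le e^{-2}\lambda_1\lambda_j$ for $j\ne1$. Substitute these into (10). ∎

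### A.4 Proof of Theorem 2

All constants in this proof depend only on $\psi$, and in particular not on $d$.

Let $f$ be a minimizer. Write $(v,v^+)$ for the representations of a majority positive pair, and $v_1,\dots,v_k$ for independent copies of $v$. Independently, let $(z,z^+)$ represent a positive pair conditioned on $y\ne1$. Put
$$\bar z=\mathbb Ez,\qquad V=1-\|\bar z\|^2,\qquad\delta=1-\mathbb Ez^\top z^+\ge1-\mathbb E\|z\|^2.$$
MC is equivalent to $V=0$. We assume $V>0$ and construct a better representation.

**Step 1: Decomposition.** Sort the sample tuples by how many of the anchor and the $k$ negatives are minority samples:
$$L=(1-\varepsilon)^{k+1}L_0+\varepsilon(1-\varepsilon)^kL_1+L_2.$$
Here $L_0=\mathbb E\psi(T)$ with $T_t=v^\top(v_t-v^+)$. The term $L_1$ sums the $k+1$ patterns with one minority sample. The term $L_2$ collects the remaining patterns, whose total probability is $O(\varepsilon^2)$.

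For $\|w\|\le1$, define the convex function
$$U(w)=\mathbb E\,\psi(w^\top v_1-1,\dots,w^\top v_k-1)+\sum_t\mathbb E\,\psi\big(T+v^\top(w-v_t)\,e_t\big).$$
The partial derivatives of $\psi$ are at least some $c_0>0$ on $[-2,2]^k$. Hence
$$L_1\ge\mathbb EU(z)+c_0\delta.\tag{11}$$
If all minority samples are moved to a unit vector $w$, then $L_1$ becomes $U(w)$.

The vector $w$ enters $2k$ arguments of $\psi$ in the definition of $U$. Let $a(w)\ge c_0$ be the expected sum of the corresponding partial derivatives.

Let $\bar L_2$ be the value of $L_2$ when all minority vectors are replaced by $\bar z$. Given the pattern and the majority samples, each minority vector has mean $\bar z$ and mean squared deviation at most $V$. The linear terms of a Taylor expansion therefore vanish, and
$$L_2=\bar L_2+O(\varepsilon^2V).\tag{12}$$

**Step 2: The majority has small variance in each direction.** Comparison with a constant map gives $L_0\le\psi(0)+O(\varepsilon)$. By (1), $\mathbb ET_t\ge-\rho_1$. Thus
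$$\mathbb E\big[\psi(T)-\psi(0)-\nabla\psi(0)^\top T\big]=O(\rho_1+\varepsilon).$$
The integrand is continuous on $[-2,2]^k$ and positive away from zero. Hence $\theta:=(\mathbb E\|T\|^2)^{1/4}$ tends to zero with $\rho_1+\varepsilon$, at a rate depending only on $\psi$.

Let $\Sigma$ be the covariance of $v$. Then
$$\theta^4\ge\mathbb E\operatorname{Var}(T_1\mid v,v^+)=\mathbb E\,v^\top\Sigma v\ge\operatorname{tr}\Sigma^2,$$
so $\|\Sigma\|_{\rm op}\le\theta^2$. Put $m=\|\mu_1\|$ and $\kappa=m+\theta$. For $\theta\le1$ and every vector $e$,
$$\mathbb E(e^\top v)^2\le\kappa^2\|e\|^2,\qquad\mathbb E|v^\top v_t|\le\kappa,\qquad\mathbb E|v^\top v^+|\le2\kappa.\tag{13}$$

**Step 3: The case $m\ge M(\theta+\varepsilon)$, for a large constant $M$.** Let $\hat\mu=\mu_1/m$. The gradient $\nabla U(w)$ is an expected sum of majority vectors with bounded weights, whose expected total is $a(w)$. Therefore, throughout the unit ball,
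$$\hat\mu^\top\nabla U(w)=a(w)m+O(\theta)\ge c_0m/2.$$

Choose $s>0$ so that $w=\bar z-s\hat\mu$ is a unit vector. Then $s\ge1-\|\bar z\|\ge V/2$. Move all minority samples to $w$. By (11) and Jensen's inequality, $L_1$ falls by at least $U(\bar z)-U(w)\ge c_0ms/2$. By (12) and Lipschitz continuity, $L_2$ changes by $O(\varepsilon^2s)$.

Since $m\ge M\varepsilon$, the risk falls if $M$ is large enough. Fix such an $M$.

**Step 4: The case $m<M(\theta+\varepsilon)$.** Now $\kappa$ tends to zero with $\rho_1+\varepsilon$.

Draw an auxiliary copy of $z$, and set $w=\pm z/\|z\|$ with probabilities $(1\pm\|z\|)/2$. Use any fixed direction if $z=0$. Then $w$ is a unit vector, $\mathbb E[w|z]=z$, and $\mathbb E\|w-z\|^2\le\delta$. By (13), the Hessian of $U$ has norm $O(\kappa^2)$. For small $\kappa$, (11) gives
$$\mathbb EU(w)\le\mathbb EU(z)+O(\kappa^2\delta)\le L_1.\tag{14}$$

Put $e=w-\bar z$, so that $\mathbb Ee=0$ and $\mathbb E\|e\|^2=V$. Let $u=-\tau e$, with $0<\tau\le1/8$ to be chosen. Map all minority samples to $w$, and replace each majority vector by
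$$\Phi_u(v)=\frac{v+u}{\sqrt{1+2u^\top v+\|u\|^2}}.$$
This map preserves the unit ball. We average the change in each part of the risk over $w$.

*Change in $L_0$.* For $p,p'$ in the unit ball,
$$\Phi_u(p)^\top\Phi_u(p')=p^\top p'+(1-p^\top p')\,u^\top(p+p')+\|u\|^2+r,$$
where
$$|r|=O\big(|p^\top p'|\,\|u\|^2+\|u\|(|u^\top p|+|u^\top p'|)+\|u\|^3\big).$$
The term $\|u\|^2$ cancels in each $T_t$. By (13) and Taylor's theorem, $L_0$ changes by a linear function of $u$ plus $O((\kappa+\|u\|)\|u\|^2)$. Since $\mathbb Eu=0$, the mean change is $O((\kappa+\tau)\tau^2V)$.

*Change in $L_1$.* Let $U_u$ be the function $U$ for the moved majority. Let $J_e(w)$ be the derivative of $U_u(w)$ at $u=0$ in direction $e$, which is linear in $e$.

The corresponding derivative of $w^\top\Phi_u(v)$ is $e^\top w-(e^\top v)(w^\top v)$. Consequently, $J_e(w)-a(w)e^\top w$ is a sum of boundedly many terms of the form $\mathbb E[(e^\top v')\varphi(w)]$. Here $v'$ is one of the majority vectors, and $\varphi$ is a random function that is $O(1)$-Lipschitz in $w$.

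By (13), this sum is $O(\kappa\|e\|)$-Lipschitz in $w$, and $a$ is $O(\kappa)$-Lipschitz. For $e=w-\bar z$ and small $\kappa$, it follows that
$$J_e(w)-J_e(\bar z)=a(w)\|e\|^2+O(\kappa\|e\|^2)\ge c_0\|e\|^2/2.$$
Linearity gives $\mathbb EJ_e(\bar z)=0$. Together with (14), this yields
$$\mathbb EU_u(w)\le L_1-c_0\tau V/2+O(\tau^2V).$$

*Change in $L_2$.* The pair $(u,w)$ has mean $(0,\bar z)$ and mean squared deviation $O(V)$. As in (12), the new $L_2$ has mean $\bar L_2+O(\varepsilon^2V)$.

Combining the three estimates, the mean change in risk is at most
$$V\big[\,C_1(\kappa+\tau+\varepsilon)\tau^2-c'\varepsilon\tau+C_1\varepsilon^2\,\big]$$
for constants $c',C_1>0$. Take $\tau=2C_1\varepsilon/c'$. The bracket equals $\varepsilon^2[-C_1+O(\kappa+\varepsilon)]$, which is negative when $\rho_0$ and $\varepsilon_0$ are small. Some realization of $w$ therefore lowers the risk, a contradiction. ∎

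### A.5 A criterion for homogeneous majority classes

Let class 1 be homogeneous, and consider its risk $L_0$ on its own, as a function of its Gram matrix. The argument for (8) shows that its minimizers differ by multiples of $\mathbf 1\mathbf 1^\top$. Permutations preserve the trace, so every minimizer is invariant under the group. Its row means then all equal $\|\mu_1\|^2$, and centering the vectors subtracts $\|\mu_1\|^2\mathbf 1\mathbf 1^\top$. Hence there is exactly one minimizer $G^0$ with zero row sums.

For majority samples, put
$$p=G^0_{xx^+},\qquad u_t=G^0_{xx_t^-},\qquad T=u-p\mathbf 1,$$
and define
$$\omega=-\mathbb E\,T^\top\nabla\psi(T),\qquad b=\sum_t\mathbb E\,\partial_t\psi(T-u_te_t),\qquad Q_*=\frac{(b+h(1))^2}{4\omega}.$$
Shrinking $G^0$ is feasible, so $\omega\ge0$. We set $Q_*=\infty$ if $\omega=0$.

**Lemma 3.** *In the finite setting of Section 5, every minimizer satisfies the following for small $\varepsilon$.*

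*(a) If $Q_*>K(1)$, it exhibits MC.*

*(b) If $K(0)<Q_*<K(1)$ and $\rho_i<1$ for $i\ge2$, each minority class collapses to a unit vector, and $\mu_i^\top\mu_j\to K^{-1}(Q_*)$ for distinct $i,j\ge2$.*

*In either case, if $\omega>0$, the majority vectors have unit norm and $\|\mu_1\|=O(\varepsilon)$.*

**Proof.** The preliminary computations hold for any $C\ge2$. Contract the classes $2,\dots,C$, and realize $G^\circ$ by vectors $f(a)$, $a\in\mathcal X_1$, and unit vectors $z_i$. By uniqueness, $G^\circ$, $N$ and $P$ are invariant under the group. So is $D$, since (2) gives $D_{aa}=-((N-P)G^\circ)_{aa}$.

Put
$$\omega_\varepsilon=\sum_{a,a'\in\mathcal X_1}\Omega_{aa'},\qquad\nu_i=\sum_{a\in\mathcal X_1}N_{ai}=\Theta(\varepsilon).$$
Invariance and $\Omega G^\circ=0$ give, for $i\ge2$,
$$\omega_\varepsilon\mu_1+\sum_{j\ge2}\nu_jz_j=0,\qquad\nu_i\mu_1+\sum_{j\ge2}\Omega_{ij}z_j=0.\tag{15}$$

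The entries of $N-P$ sum to zero, and those outside the majority block are $O(\varepsilon)$. Therefore
$$\omega_\varepsilon=\sum_{a\in\mathcal X_1}D_{aa}+O(\varepsilon)=-\mathbb E\,(T^\circ)^\top\nabla\psi(T^\circ)+O(\varepsilon).$$
Since $L=L_0+O(\varepsilon)$ uniformly, every limit point of the majority block minimizes $L_0$. All those minimizers have the same $T$, so $\omega_\varepsilon\to\omega$.

Suppose $\omega>0$. For small $\varepsilon$ the common value $D_{aa}$ is positive, so the majority vectors have unit norm. By (15), $\mu_1=O(\varepsilon)$. Hence the majority block tends to $G^0$, and invariance gives $z_i^\top f(a)=z_i^\top\mu_1\to0$. The definition of $N$ now yields, for $i,j\ge2$,
$$\nu_i=\lambda_i\Big(\frac{b+h(1)}2+o(1)\Big),\qquad N_{ij}=\lambda_i\lambda_j\big(K(z_i^\top z_j)+o(1)\big).\tag{16}$$

Whether or not $\omega>0$, the thresholds of Lemma 2 are
$$\rho_i^*=1+(\Omega_{ii}-N_{ii})/P_{ii}.\tag{17}$$

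**(a)** Pool all minority classes into a single class 2. This changes neither the distribution of the samples nor the risk. Since $\Omega\succeq0$, we have $\omega_\varepsilon\Omega_{22}\ge\nu_2^2$.

If $\omega>0$, then (16) gives $\Omega_{22}\ge\varepsilon^2(Q_*+o(1))>N_{22}$. If $\omega=0$, then $\Omega_{22}/\varepsilon^2\to\infty$, while $N_{22}=O(\varepsilon^2)$. In both cases $\rho_2^*>1\ge\rho_2$, and Lemma 2(a) gives MC.

**(b)** Here $\omega>0$. Since $\Omega_{ii}\ge0$, equation (17) gives $\rho_i^*\ge1-O(\varepsilon)>\rho_i$. By Lemma 2(a), every minimizer collapses each minority class and has Gram matrix $G^\circ$.

Let $B$ be the Gram matrix of the $z_i$. The Schur complement $\Omega'_{ij}=\Omega_{ij}-\nu_i\nu_j/\omega_\varepsilon$ is PSD, and $\Omega'B=0$ by (15). Put $s=K^{-1}(Q_*)\in(0,1)$, and let $B'$ be the PSD matrix with unit diagonal and all other entries $s$. Then $\langle\Omega',B-B'\rangle\le0$. Dividing by $\varepsilon^2$ and using (16),
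$$\sum_{i\ne j}\pi_i\pi_j\big(K(B_{ij})-K(s)\big)(B_{ij}-s)\le o(1).$$
As $K$ is continuous and strictly increasing, $B_{ij}\to s$ for all $i\ne j$. ∎

### A.6 Proof of Theorem 3

The cube is homogeneous under sign changes. Under the representation $x/\sqrt n$, the argument of $\psi$ converges in probability to $-\rho\mathbf 1$. Hence $\min L_0\le\psi(-\rho\mathbf 1)+o(1)$ as $n\to\infty$.

For the minimizer $G^0$, inequality (1) gives $\mathbb ET_t\ge-\rho$. Therefore
$$\mathbb E\big[\psi(T)-\psi(-\rho\mathbf 1)-\nabla\psi(-\rho\mathbf 1)^\top(T+\rho\mathbf 1)\big]\le o(1).$$
Strict convexity and boundedness imply $T\to-\rho\mathbf 1$ in $L^1$. Because $G^0$ has zero row sums, $p=-\mathbb E[T_1|x,x^+]\to\rho$ in $L^1$, and so $u_t\to0$.

It follows that $\omega\to\rho h(\rho)>0$, $b\to h(\rho)$, and $Q_*\to Q(\rho)$. If $\rho<\rho_c$, then $Q(\rho)>K(1)$. If $\rho_c<\rho<1$, then $K(0)<Q(\rho)<K(1)$. Lemma 3 applies for all large $n$ and gives the theorem. ∎

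### A.7 Proof of Theorem 4

By Lemma 3(a), it suffices to prove $(b+h(1))^2/(4K(1))>\omega$. Put
$$c=\frac{h(\rho_c)+h(1)}{2K(1)},\qquad F(p)=(c-p)h(p).$$
By (7), $0<c\le1$. By (6), $c^2K(1)=\rho_ch(\rho_c)$. Applying the inequality $a^2/(4K(1))\ge ca-c^2K(1)$ with $a=b+h(1)$ gives
$$\frac{(b+h(1))^2}{4K(1)}-\omega\ge cb-\omega-F(\rho_c).\tag{18}$$
We show that the right side is positive.

**Step 1: Removing the negatives.** Condition on $(x,x^+)$, and write $\mathbb E'$ for the conditional expectation. Then $p\in[-1,1]$ is fixed, and the $u_t\in[-1,1]$ are independent with mean zero. Put
$$\ell=\psi(T)-\psi(-p\mathbf 1),\qquad\ell_t=\psi(T-u_te_t)-\psi(-p\mathbf 1),\qquad H=\sum_t\partial_t\psi(T).$$
Jensen's inequality gives $0\le\mathbb E'\ell_t\le\bar\ell:=\mathbb E'\ell$. Convexity gives $u^\top\nabla\psi(T)\ge\ell$, so $-T^\top\nabla\psi(T)\le pH-\ell$.

For InfoNCE,
$$\partial_t\psi(T-u_te_t)=\tfrac1kh(p)e^{-\ell_t},\qquad H=1-(1-h(p))e^{-\ell}.$$
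Using $e^{-a}\ge1-a$, we obtain $cb-\omega\ge\mathbb EW$, where
$$W=ch(p)(1-\bar\ell)-p\,\mathbb E'H+\bar\ell.$$

If $p\ge0$, the bound $\mathbb E'H\le h(p)+(1-h(p))\bar\ell$ gives
$$W\ge F(p)+\bar\ell\,\big[1-ch(p)-p(1-h(p))\big]\ge F(p).$$

If $p<0$, let $\bar u=\frac1k\sum_tu_t$. Then
$$H=h\Big(p-\log\tfrac1k\textstyle\sum_te^{u_t}\Big)\ge h(p-\bar u).$$
Since $|h''|\le1/(6\sqrt3)<1/10$, we have $\mathbb E'H\ge h(p)-1/20$. Hence $W\ge F(p)+p/20$.

**Step 2: A supporting line.** On $[-1,1]$,
$$F'=-h\,[1+(c-p)(1-h)]<0,\qquad F''=h(1-h)\,[2+(c-p)(1-2h)]>0.$$
Let $\Lambda$ be the tangent line to $F$ at $\rho_c$. For $p\ge0$, convexity gives $W\ge\Lambda(p)$.

For $p<0$, first note that $K(1)=Q(\rho_c)\ge h(1)/\rho_c$. With (7), this gives $\rho_c\ge1/e$, and so $h(\rho_c)<0.45$. Thus
$$F'(0)+\tfrac1{20}=-0.45-\tfrac c4\le-h(\rho_c)-\tfrac c4\le F'(\rho_c).$$
Consequently, for $p<0$,
$$W\ge F(0)+\big(F'(0)+\tfrac1{20}\big)p\ge\Lambda(0)+F'(\rho_c)\,p=\Lambda(p).$$

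Finally, $G^0$ is centered, so (1) gives $\mathbb Ep\le\rho_1<\rho_c$. Since $\Lambda$ is strictly decreasing,
$$cb-\omega\ge\Lambda(\mathbb Ep)>F(\rho_c).$$
The right side of (18) is therefore positive. ∎
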